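# Optimal Two-Sided Bounds for the Entropy of Graphical Models, from Too Few Samples to Learn Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error for estimating the joint Shannon entropy of $V$ continuous variables that form a weakly coupled pairwise Markov random field. The graph is unknown and may be complete, and the potentials are unknown $s$-Hölder functions with $s>1/2$. With $N$ samples the error has order $\sqrt{V/N}+VN^{-2s/(2s+1)}$, for all $V$ up to a polylogarithmic factor below the dimension at which consistency fails. For finite alphabets, including Ising models, the error has order $\sqrt{V/N}$ once $N\gtrsim V\log V$, although learning the distribution requires $\Omega(V^2)$ samples. Nearly linearly many samples also determine the Bayes error rate between two weakly coupled Ising models without external field.

## 1. Introduction

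The entropy of a distribution is the smallest expected log-loss of any model of it. Held-out likelihood tells us which of two models is better, but only the entropy tells us how far either is from the truth. The Bayes error rate plays the same role in classification. We ask whether these limits can be measured before there is enough data to approach them.

Two-sided exponential bounds for both quantities were obtained for Lipschitz densities in (Honorio & Jaakkola, 2013) by binning. The entropy bounds were applied to small marginals in order to compare trees and Bayesian networks. The joint entropy is harder. Without structure, the optimal rates have exponents of order $1/V$ (Birgé & Massart, 1995; Han et al., 2020). On a tree, adding up the bivariate bounds of (Liu et al., 2012) gives an error of about $V/\sqrt N$, which is small only when $N\gg V^2$.

The same barrier appears in parametric models. The first-order bias of the entropy of a fitted pairwise model has order $V^2/N$ (Macke et al., 2011). Learning an Ising model takes order $V^2$ samples (Devroye et al., 2020), and the distance estimators of (Bhattacharyya et al., 2020) begin by learning.

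There are some exceptions. For Gaussians, the exact law of the sample determinant gives entropy error $\sqrt{V/N}$ (Cai et al., 2015). For logistic labels on Gaussian data, the optimal error can be estimated before it can be attained (Kong & Valiant, 2018). Testing exact identity or independence in graphical models can also be cheaper than learning (Daskalakis et al., 2019; Canonne et al., 2020), but such tests do not estimate entropies or distances.

Our first result is the minimax rate of joint entropy estimation for pairwise models whose total coupling at each variable is below a small constant (Theorems 7 and 8). These models need not be close to product distributions, since their total correlation can be proportional to $V$. We are not aware of an earlier estimator that passes the $V^2$ barrier on such a class, even for Ising models.

Our second result is that $\mathcal O(V\log V)$ samples determine the Bayes error rate between two weakly coupled zero-field Ising models, while classification needs $\Omega(V^2)$ (Theorems 9 and 10).

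*Table 1. Samples needed for a small constant error in weakly coupled pairwise models. The middle column is tight up to logarithmic factors.*

| Potentials | Estimating the entropy | Learning the distribution |
|---|---|---|
| Lipschitz | $V^{3/2}$ | $\Omega(V^2)$ |
| $s$-Hölder, $s>1/2$ | $V^{1+1/(2s)}$ | $\Omega(V^2)$ |
| Finite alphabet | $V$ | $\Omega(V^2)$ |

The estimator bins each variable, expands the maximum entropy as a power series in the binned correlations, and estimates the first $\log N$ terms without bias. Unbiased estimation of Taylor and approximating polynomials is classical (Nemirovski, 2000; Jiao et al., 2015; Wu & Yang, 2016). Expansions of the entropy in correlations are used in physics (Sessak & Monasson, 2009).

The difficulty is that the empirical correlations lie far outside the region where we can show that the series converges. The new step is Lemma 5. It bounds the variance by differentiating along random matchings, which stay inside that region, and by making the bin probabilities complex.

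## 2. Preliminaries

Let $V\ge2$. A *potential* is a family $\theta=(\theta_i,\theta_{ij})$ of bounded measurable functions on $[0,1]$ and $[0,1]^2$, possibly complex, with $\theta_{ji}(z,y)=\theta_{ij}(y,z)$. We write

$$\theta(x)=\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j),\qquad \|\theta\|=\max_i\Big(\|\theta_i\|_\infty+\sum_{j\ne i}\|\theta_{ij}\|_\infty\Big).$$

Put $d=\lceil s\rceil$. The norm $\|\cdot\|_{C^s}$ adds the sup norms of the derivatives of order less than $d$ and the $(s-d+1)$-Hölder seminorms of those of order $d-1$. Thus $s=1$ is the Lipschitz case.

**Definition 1.** *A density $p\propto e^{\theta(x)}$ on $[0,1]^V$, with $\theta$ real, is weakly coupled if $\max_i\sum_{j\neq i}\|\theta_{ij}\|_\infty\le\lambda$. Such a density belongs to:*

- *the Hölder class $\mathcal C(s,K)$ if $\max_i\big(\|\theta_i\|_{C^s}+\sum_{j\ne i}\|\theta_{ij}\|_{C^s}\big)\le K$;*
- *the finite-alphabet class $\mathcal A(T,K)$, $T\geq 2$, if $\|\theta_i\|_\infty\le K$ and $\theta$ depends on each $x_i$ only through which of $T$ equal intervals contains it.*

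The constant $\lambda>0$ is fixed in Section 3. It depends only on $d$, and we take $d=1$ for finite alphabets. The constant $K>0$ is arbitrary. We write $C,c$ for positive constants that depend only on the parameters of the class.

The entropy is $\mathcal H(p)=-\int p\log p$. On $\mathcal A(T,K)$ it differs from the discrete entropy by the known amount $V\log T$.

We use the Poincaré inequality under Dobrushin's condition (Wu, 2006). If the matrix of total variation influences has spectral radius $\gamma<1$, then $(1-\gamma)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i})$. In a pairwise model, the influence of $j$ on $i$ is at most $2\|\theta_{ij}\|_\infty$. Hence, if $\max_i\sum_j\|\theta_{ij}\|_\infty\le1/4$,

$$\operatorname{Var}f(X)\le2\sum_i\mathbb E\operatorname{Var}(f(X)\mid X_{-i}).\tag{1}$$

We also need to control marginals when both the potential and the reference measure are complex. The proof is an induction by pinning one variable, in the style of (Barvinok, 2016).

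**Lemma 2.** *Let $\nu=\bigotimes_i\nu_i$, where each $\nu_i$ is a complex measure of mass $1$ and total variation at most $2$. If $\|\theta\|\le1/25$, then $Z=\int e^{\theta(x)}d\nu\ne0$. Let $\mu_i$ and $\mu_{ij}$ be obtained from $e^{\theta(x)}/Z$ by integrating out the other variables, and let $\Gamma_{ij}=\mu_{ij}-\mu_i\mu_j$. Then $\|\mu_i\|_\infty\le2$ and $\sum_{j\ne i}\|\Gamma_{ij}\|_\infty\le20$.*

*Proof.* Let $J_{ij}=\|\theta_{ij}\|_\infty$, $J_{ii}=0$, and $B=100J(I-20J)^{-1}$. Then $B$ is nonnegative, its row sums are at most $20$, and $B=100J+20JB$.

We show that $Z\neq0$, $|\mu_i|\le2$ and $|\Gamma_{ij}|\le B_{ij}$ on every subset of the variables, for every potential of norm at most $1/25$ with the given pair terms. We use induction on the size of the subset. The empty set has $Z=1$.

Remove a variable $i$. For $t,y\in[0,1]$, add $t\theta_{ij}(y,\cdot)$ to each remaining $\theta_j$. The norm stays at most $1/25$, so the hypothesis applies. Mark this system by superscripts $t,y$, and by $0$ when $t=0$. We have

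$$|\partial_t\log Z^{t,y}|=\Big|\sum_j\int\theta_{ij}(y,\cdot)\mu_j^{t,y}d\nu_j\Big|\le4\sum_jJ_{ij}.$$

So $e^{\theta_i(y)}Z^{1,y}=Z^0e^{g(y)}$ with $|g|\le4/25$. Therefore $Z=Z^0\int e^gd\nu_i$, where $|\int e^gd\nu_i|\ge1-2(e^{4/25}-1)>0.65$. This gives $Z\ne0$ and $|\mu_i|\le e^{4/25}/0.65<2$.

Next, with superscripts omitted on the right,

$$\partial_t\mu_j^{t,y}(z)=\mu_j(z)\Big[\theta_{ij}(y,z)-\int\theta_{ij}(y,\cdot)\mu_jd\nu_j\Big]+\sum_{k\ne i,j}\int\theta_{ik}(y,\cdot)\Gamma_{kj}(\cdot,z)d\nu_k .$$

Hence $|\mu_j^{1,y}-\mu_j^0|\le10J_{ij}+2(JB)_{ij}=B_{ij}/10$. In the full system, $\mu_{ij}(y,z)=\mu_i(y)\mu_j^{1,y}(z)$. Integrating over $y$ gives $|\mu_j-\mu_j^0|\le4B_{ij}/10$. Thus $|\Gamma_{ij}|=|\mu_i|\,|\mu_j^{1,y}-\mu_j|\le B_{ij}$. □

Divide $[0,1]$ into $T$ equal intervals. A *bin* $u=(i,a)$ is the $a$-th interval of variable $i$. Let $\mathcal U$ be the space of potentials that are polynomials of degree less than $d$ in each variable on every bin and pair of bins. Let $\Pi$ be the componentwise $L^2$ projection onto $\mathcal U$. Its operator norm for $\|\cdot\|$ is bounded in terms of $d$. By Taylor's theorem, $\|\theta-\Pi\theta\|\le CT^{-s}$ in the Hölder class.

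On each bin, take the Legendre polynomials of degree less than $d$, normalized to mean square $1$ there and extended by zero. A *feature* $\varphi_\alpha$ is one such function, or a product of two that belong to different variables. Each $f\in\mathcal U$ has coordinates $f_\alpha$ in this basis.

Finally, define the set of complex bin weights

$$W=\Big\{w:\ \sum_a|w_{ia}|<\tfrac43\ \text{ and }\ \Big|\sum_aw_{ia}-1\Big|<\tfrac13\ \text{ for all }i\Big\}.$$

For $w\in W$, let $\nu_i$ have density $Tw_{ia}/\sum_bw_{ib}$ on bin $(i,a)$. Lemma 2 applies to these measures, and we define the *moment map*

$$M_w(\theta)=\Pi\big(\mu_i-1,\ \Gamma_{ij}\big)\in\mathcal U .$$

It is holomorphic, vanishes at $\theta=0$, and is bounded by $23\|\Pi\|$ for $\|\theta\|<1/25$.

When the weights of each variable are positive and sum to $1$, we put

$$\langle f,g\rangle=\sum_i\int f_ig_i\,d\nu_i+\sum_{i<j}\int f_{ij}g_{ij}\,d\nu_id\nu_j=\sum_\alpha w_\alpha f_\alpha g_\alpha\qquad(f,g\in\mathcal U),$$

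where $w_\alpha$ is the product of the weights of the one or two bins of $\alpha$.

## 3. Shannon entropy

We construct the estimator, and then show that its error cannot be improved.

### 3.1. Upper Bound

The first step expresses the entropy as an analytic function of the moments.

Call a potential *centered* if each component integrates to zero against $\nu_i$ in each of its arguments. Let $P_w$ center every component, so that $\|P_w\|\le9$.

Call a map $G(w,m)\in\mathcal U$ *local* if the following holds whenever $w_u=0$: the coordinates of $G$ that do not involve bin $u$ do not depend on the coordinates of $m\in\mathcal U$ that do.

**Lemma 3.** *There are $\rho=\rho(d)>0$ and local holomorphic maps $\theta(w,m)$ and $G(w,m)$ from $W\times\{m\in\mathcal U:\|m\|<\rho\}$ to $\mathcal U$ with these properties.*

1. *$\theta$ is centered, $\|\theta\|\le18\rho\le1/50$, $M_w(\theta)=P_wm$, and $\|G\|\le1$.*
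2. *For positive normalized $w$, there is a holomorphic $F$ with $F(0)=0$ and $dF=\langle G,dm\rangle$. For real $m$, $F(m)=\mathrm{KL}(p_m\|\nu)$, where $p_m\propto e^{\theta(w,m)}d\nu$.*

*Proof.* The values of $M_w$ are centered, since $\Pi$ preserves integrals against piecewise constant densities. For centered $\theta\in\mathcal U$, to first order in $\theta$,

$$Z=1,\qquad\mu_i=1+\theta_i,\qquad\mu_{ij}=1+\theta_i+\theta_j+\theta_{ij}.$$

So the derivative of $M_w$ at $0$ is the identity on centered elements of $\mathcal U$. Cauchy's estimate bounds its second derivative on the ball of radius $1/50$ in terms of $d$ alone. Hence, for small $\rho$, the map

$$\theta\mapsto P_wm+\theta-M_w(\theta)$$

is a $\frac12$-contraction of the centered ball of radius $18\rho$ into itself. Its iterates from $0$ are holomorphic in $(w,m)$. They are also local, because $\Pi$ acts bin by bin and no integral sees a bin of weight zero. Their uniform limit is $\theta(w,m)$, and it is real when $w$ and $m$ are.

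Define

$$G_{ij}=\theta_{ij},\qquad G_i(y)=\theta_i(y)+\sum_{j\ne i}\int\theta_{ij}(y,\cdot)\,m_j\,d\nu_j.$$

This map is local, and $\|G\|\le18\rho(1+2\rho)\le1$.

Now let $w$ be positive and normalized. Since $M_w(\theta)=P_wm$, every centered $f\in\mathcal U$ satisfies

$$\frac1Z\int f(x)e^{\theta(x)}d\nu=\langle f,m\rangle+\sum_{i<j}\int f_{ij}m_im_j\,d\nu_id\nu_j .\tag{2}$$

Let $F(m)$ be the right side of (2) at $f=\theta(w,m)$, minus $\log Z$. For real $m$ this is the stated divergence. When we differentiate $F$, the terms containing $d\theta$ cancel by (2), and $\langle G,dm\rangle$ remains. □

Say that $(p,w)$ is *matched* if $w$ is positive and normalized, $w_u\ge c/T$ for all $u$, and $p\propto e^{\psi(x)}d\nu$ for a real potential with $\|\psi\|\le4\lambda$. Put $\bar m=M_w(\psi)$. By the Schwarz lemma, we can now fix $\lambda=\lambda(d)$ so small that

$$4\lambda\|\Pi\|<1/25\qquad\text{and}\qquad\|\bar m\|<\rho/8 .$$

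Two independent samples $X,X'$ from $p$ give an unbiased estimate $\xi$ of $\bar m$. For a one-variable feature, let $\xi_\alpha=(\varphi_\alpha(X)-\int\varphi_\alpha d\nu)/w_\alpha$. For a two-variable feature $\varphi_\alpha=\varphi\varphi'$, let

$$\xi_\alpha=\frac{(\varphi(X)-\varphi(X'))(\varphi'(X)-\varphi'(X'))}{2w_\alpha}.$$

**Lemma 4.** *If $(p,w)$ is matched, then $\operatorname{Cov}(\xi)\preceq C\operatorname{diag}(1/w_\alpha)$.*

*Proof.* We must show that $\operatorname{Var}\langle f,\xi\rangle\le C\langle f,f\rangle$ for real $f\in\mathcal U$. The conditional law of $X_i$ has density at most $e^{8\lambda}\le2$ with respect to $\nu_i$. So (1) gives, for any functions $g_i$,

$$\operatorname{Var}\sum_ig_i(X_i)\le4\sum_i\int g_i^2d\nu_i.\tag{3}$$

This handles the one-variable part of $\langle f,\xi\rangle$.

The two-variable part depends on $X_i=y$ only through the summand $\frac12\sum_{j\neq i}[f_{ij}(y,X_j)-f_{ij}(y,X_j')]$. Its expected conditional variance in $X_i$ is therefore at most

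$$\int\operatorname{Var}\Big(\sum_{j\ne i}f_{ij}(y,X_j)\Big)d\nu_i(y)\le4\sum_{j\ne i}\int f_{ij}^2\,d\nu_id\nu_j,$$

by (3). The same holds for $X_i'$. Apply (1) to $p\otimes p$. □

Call $F$ *regular* if it is holomorphic on $\|m\|<\rho/2$, is real for real $m$, has $F(0)=0$, and satisfies $dF=\langle G,dm\rangle$ with $\|G\|\le C$. Let $F_L$ be its Taylor polynomial of degree $L$ at $0$. For a tuple of features $S=(\alpha_1,\dots,\alpha_r)$, write $\partial_S$ for the corresponding partial derivative. The variance of our estimator is governed by

$$\Sigma_r=\sum_S\frac{|\partial_SF_L(\bar m)|^2}{w_{\alpha_1}\cdots w_{\alpha_r}} .$$

This sum has about $(VT)^{2r}$ terms. The next lemma shows that, for $T\le V$, its size is about the square root of that number.

**Lemma 5.** *Let $(p,w)$ be matched and $F$ regular. Then $\Sigma_1\le CV$, and the following hold uniformly in $L$.*

*(a) If $T$ is a constant, then $\Sigma_r\le(Cr^2V)^r$.*

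*(b) Suppose $G$ extends to a local holomorphic map bounded by $C$ on $W\times\{\|m\|<\rho/2\}$. Then, with constants independent of $T$,*

$$\Sigma_r\le(Cr^8)^r(VT)^2(VT+T^2)^{r-2}\qquad(r\ge2).$$

*Proof.* Let $\widetilde G$ be the Taylor polynomial of $G$ in $m$ of degree $L-1$. By Cauchy's estimates, $\|\widetilde G\|\le C$ on $\|m\|\le\rho/4$. In case (b), $\widetilde G$ is also local. Put

$$g_S=\partial_{\alpha_2}\cdots\partial_{\alpha_r}\widetilde G_{\alpha_1}(\bar m),\qquad\text{so that}\qquad\partial_SF_L(\bar m)=w_{\alpha_1}g_S .$$

In particular, $\Sigma_1=\langle\widetilde G,\widetilde G\rangle\le V\|\widetilde G\|^2\le CV$.

*Step 1: random matchings.* For directions $E_2,\dots,E_r\in\mathcal U$ of norm at most $C$, Cauchy's estimate on a polydisc with radii $c/r$ gives

$$\|D^{r-1}\widetilde G(\bar m)[E_2,\dots,E_r]\|\le(Cr)^r.\tag{4}$$

Taking single features as directions gives $|g_S|\le(Cr)^r$.

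Let $R$ be a set with at most $k$ bins of each variable. Write $\alpha\subset R$ or $S\subset R$ if all the bins involved lie in $R$. Parseval's identity on each bin and pair of bins gives

$$\sum_{\alpha\subset R}|f_\alpha|^2\le k^2V\|f\|^2\qquad(f\in\mathcal U).\tag{5}$$

Choose $h$ uniformly modulo $V$. The pairs $\{i,j\}$ with $i+j\equiv h$ form a matching, which contains each pair with probability $1/V$. Let $E$ be the sum, with independent random signs, of those features $\alpha\subset R$ that involve one variable or a matched pair.

Different bins have disjoint supports, so $\|E\|\le C$. The coordinates $E_\alpha$ with $\alpha\subset R$ are centered and uncorrelated, with variance at least $1/V$. Use independent copies of $E$ in (4), apply (5), and take expectations. This gives

$$V^{-(r-1)}\sum_{S\subset R}|g_S|^2\le k^2V(Cr)^{2r},\qquad\text{that is,}\qquad\sum_{S\subset R}|g_S|^2\le k^2(Cr^2V)^r.\tag{6}$$

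Taking $R$ to be all the bins proves (a).

*Step 2: complex weights.* In case (b), the bounds of Step 1 hold at every $w'\in W$, with $\bar m$ held fixed. Let $U(S)$ be the set of distinct bins in $S$, and let $w_S=\prod_{u\in U(S)}w_u$.

By locality, $g_S(w')$ vanishes when $w'_u=0$ for some $u\in U(S)$ that is not a bin of $\alpha_1$. Hence

$$Q_S(w')=\frac{g_S(w')}{\prod_{u\in U(S),\,u\notin\alpha_1}w'_u}$$

is holomorphic on $W$, and $\partial_SF_L(\bar m)=w_SQ_S(w)$.

Let $R$ have at most $r$ bins of each variable. For each $u\in R$ with $w_u\le1/(8r)$, set $w'_u=w_u+\zeta_u/(4r)$, where the $\zeta_u$ are independent and uniform on the unit circle. Leave the other weights unchanged. The corresponding closed polydisc lies in $W$, and $|w'_u|\ge1/(8r)$ for all $u\in R$. For $S\subset R$, the mean value property gives

$$|Q_S(w)|^2\le\mathbb E|Q_S(w')|^2\le(8r)^{4r}\,\mathbb E|g_S(w')|^2 .$$

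Every $S$ involves at most $r$ bins of each variable. So Step 1 yields

$$|Q_S(w)|^2\le(Cr^6)^r\ \text{ for all }S,\qquad\sum_{S\subset R}|Q_S(w)|^2\le(Cr^6V)^r.\tag{7}$$

Now form $R$ by drawing $r$ bins of each variable independently according to $w$. Then $\mathbb P[S\subset R]\ge w_S$, and averaging (7) gives

$$\sum_Sw_S|Q_S(w)|^2\le(Cr^6V)^r.\tag{8}$$

*Step 3: counting.* Suppose $S$ involves $v$ distinct bins, and $l\le2r$ bins counted with multiplicity. Since $w_u\ge c/T$, its term in $\Sigma_r$ is at most $(CT)^{l-v}w_S|Q_S(w)|^2$.

By (8), the tuples with $l-v\le r$ contribute at most $(Cr^6VT)^r$.

All other tuples have $2\le v<r$. For a given $v$, the products of the weights over all $v$-sets of bins sum to at most $(\sum_uw_u)^v=V^v$. Each such set carries at most $(dr)^{2r}$ tuples. By the first bound in (7), these tuples contribute at most

$$(Cr^8)^rV^vT^{2r-v}=(Cr^8)^r(VT)^v(T^2)^{r-v}.$$

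Summing over $v$ proves (b). □

The last two lemmas combine into a bound on the mean squared error.

**Proposition 6.** *Under the conditions of Lemma 5, there is an estimator $\widehat F$, computed from $w$ and $N\geq 3$ samples, that satisfies the following.*

*(a) In case (a), $\mathbb E(\widehat F-F(\bar m))^2\le CV/N$ if $N\ge CV\log N$.*

*(b) In case (b), $\mathbb E(\widehat F-F(\bar m))^2\le C(V/N+V^2T^2/N^2)$ if $N\ge C(VT+T^2)\log^7N$.*

*Proof.* Take $L=\lceil\log N\rceil$, and form $N'=\lfloor N/2\rfloor$ independent copies $\xi^1,\dots,\xi^{N'}$ of $\xi$. Write $F_L(m)=\sum_{k\le L}A_k[m,\dots,m]$ with symmetric multilinear forms $A_k$. Define

$$\widehat F=\sum_{k\le L}\binom{N'}{k}^{-1}\sum_{l_1<\dots<l_k}A_k[\xi^{l_1},\dots,\xi^{l_k}].$$

Its mean is $F_L(\bar m)$. Since $|\langle f,g\rangle|\le V\|f\|\|g\|$, we have $|F|\le CV$ on its domain. Cauchy's estimates then give $|F(\bar m)-F_L(\bar m)|\le CV4^{-L}\le CV/N$.

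Expanding each $\xi^l$ around $\bar m$ gives

$$\widehat F=\sum_{r=0}^L\frac1{r!}\binom{N'}r^{-1}\sum_{l_1<\dots<l_r}D^rF_L(\bar m)[\xi^{l_1}-\bar m,\dots,\xi^{l_r}-\bar m].$$

Terms with different index sets are uncorrelated. By Lemma 4, applied in each argument, each multilinear expression of order $r$ has second moment at most $C^r\Sigma_r$. Since $L\le N'/2$,

$$\operatorname{Var}\widehat F\le\sum_{r=1}^L\frac{C^r\Sigma_r}{r!\,N^r}.$$

We now use $r!\ge(r/e)^r$. In case (a), the sum is at most $\sum_{r\le L}(CrV/N)^r\le CV/N$. In case (b), the term $r=1$ is at most $CV/N$, and each term with $r\ge2$ is at most $Cr^{14}2^{-r}V^2T^2/N^2$. □

We can now state the main upper bound.

**Theorem 7.** *Let $0<\delta\le1/2$, and suppose that $n=N/\log(2/\delta)\ge C$. There is an estimator $\widehat{\mathcal H}$ from $N$ i.i.d. samples of $p$ such that, with probability at least $1-\delta$,*

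$$\widehat{\mathcal H}-\varepsilon\le\mathcal H(p)\le\widehat{\mathcal H}+\varepsilon$$

*in each of the following cases.*

*(a) $p\in\mathcal A(T,K)$, $n\ge CV\log V$, and $\varepsilon=C\sqrt{V/n}$.*

*(b) $p\in\mathcal C(s,K)$ with $s>1/2$, $V\le c\,n^{2s/(2s+1)}/\log^7n$, and*

$$\varepsilon=C\Big(\sqrt{V/n}+Vn^{-2s/(2s+1)}\Big).$$

*Proof.* It suffices to attain error $\varepsilon$ with probability $3/4$ from $\Theta(n)$ samples. The median over $\Theta(\log(2/\delta))$ disjoint groups then has the stated confidence, by Hoeffding's inequality. In case (b), take $T=\lceil n^{1/(2s+1)}\rceil$. Since $s>1/2$, the sample size condition of Proposition 6 holds.

*Reference measure.* Let $w$ be the bin frequencies in half of the group, and output $0$ if any of them vanishes. The marginal density of $X_i$ is proportional to $e^{\theta_i+\eta_i}$ with $|\eta_i|\le\lambda$. So each bin has probability at least $c/T$. By Chernoff's bound, all frequencies are within a factor $e^{\pm\lambda}$ of their means, except with probability $2VTe^{-cn/T}\le1/8$. Condition on a $w$ with this property.

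The oscillation of $\theta_i$ on a bin is zero in case (a), and at most $\lambda$ in case (b) because $n\ge C$. Write $\nu_i$ also for the density of $\nu_i$. Then $\theta_i-\log\nu_i$ is within $3\lambda$ of a constant. Subtracting that constant defines $\psi_i$, and we put $\psi_{ij}=\theta_{ij}$. Thus $(p,w)$ is matched, and

$$\mathcal H(p)=-\mathrm{KL}(p\|\nu)-\mathbb E\sum_i\log\nu_i(X_i).\tag{9}$$

Since $|\log\nu_i|\le C$, (3) shows that a sample mean over the other half estimates the last term with variance at most $CV/n$.

*Approximation.* Take $F$ from Lemma 3, and let $p^*=p_{\bar m}$. Since $\bar m$ is centered, $p$ and $p^*$ have the same image under the moment map. They therefore give the same expectation to every element of $\mathcal U$. For any $q\propto e^{f(x)}d\nu$ with $f\in\mathcal U$ real, it follows that

$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|q).$$

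Use this first with $f=0$, and then with $f=\Pi\psi$. For the latter $q$,

$$0\le\mathrm{KL}(p\|\nu)-F(\bar m)=\mathrm{KL}(p\|p^*)\le\mathrm{KL}(p\|q).$$

Let $g=\Pi\psi-\psi=\Pi\theta-\theta$, and let $\operatorname{Var}_t$ refer to the density proportional to $p\,e^{tg}$. Taylor's formula and (1) give

$$\mathrm{KL}(p\|q)=\int_0^1(1-t)\operatorname{Var}_tg(X)\,dt\le V\|g\|^2 .$$

This is zero in case (a), and at most $CVT^{-2s}$ in case (b).

*Estimation.* Replace $\mathrm{KL}(p\|\nu)$ in (9) by the estimator of Proposition 6, computed on the second half. The root mean squared error is at most $C\sqrt{V/n}$ in case (a), and at most $C(\sqrt{V/n}+VT/n+VT^{-2s})$ in case (b). Markov's inequality completes the proof. □

### 3.2. Lower Bound

Fix a nonzero function $\beta$ on $[0,1]$ with $|\beta|\le1$ and $\beta(1-y)=-\beta(y)$. For the Hölder class, take it smooth with support in $(0,1)$. For finite alphabets, take it equal to $1$ on the first interval, $-1$ on the last, and $0$ elsewhere.

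The second construction below combines random bumps, as in (Birgé & Massart, 1995), with a hidden matching, as in (Daskalakis et al., 2019; Canonne et al., 2020).

**Theorem 8.** *For all $N\ge1$ and $V\ge2$, every entropy estimator has, for some $p$ in the class and with probability at least $1/3$, an error of at least*

$$c\sqrt{V/N}\ \text{ on }\mathcal A(T,K),\qquad c\Big(\sqrt{V/N}+VN^{-2s/(2s+1)}\Big)\ \text{ on }\mathcal C(s,K).$$

*Proof.* We use Le Cam's method. If two mixtures of sample laws are within $1/3$ in total variation, and their entropies are separated by $\Delta$, then every estimator errs by $\Delta/2$ with probability at least $1/3$ for some density. Let $a>0$ be a small constant.

*First term.* Consider the product densities $p_t\propto\prod_ie^{t\beta(x_i)}$ at $t=a$ and at $t=a+a/\sqrt{NV}$. The divergence between their sample laws is at most $a^2/2$. Since $\frac d{dt}\mathcal H(p_t)=-Vt\operatorname{Var}_t\beta$, their entropies differ by at least $c\sqrt{V/N}$.

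*Second term.* Put $k=\lceil N^{1/(2s+1)}\rceil$. For later use, put $k=1$ for finite alphabets. Let $\eta=a\sqrt{k/N}\le a$ and $V'=\lfloor V/2\rfloor$. For $0\le b<k$, let $\beta_b(y)=\beta(ky-b)$, extended by zero. Draw a uniform permutation $\pi$ of $\{1,\dots,V'\}$ and independent uniform signs $\sigma$. Set

$$p(x)=\prod_{i\le V'}\big(1+f_i(x_i,x_{V'+\pi(i)})\big),\qquad f_i(y,z)=\eta\sum_{b,b'}\sigma_{ibb'}\beta_b(y)\beta_{b'}(z).$$

Each potential $\log(1+f_i)$ has sup norm at most $2a$. In the Hölder case, its $C^s$ norm is at most $C\eta k^s\le Ca$. So $p$ lies in the class.

For $|f|\le1$, we have $(1+f)\log(1+f)\ge f+f^2/4$ and $\sqrt{1+f}\le1+f/2-f^2/24$. Hence

$$\mathcal H(p)\le-cVk/N,\qquad\int\sqrt p\le e^{-cVk/N}.\tag{10}$$

The uniform density has entropy $0$. We compare its sample law with the mixture over $(\pi,\sigma)$. If $p'$ is an independent copy of $p$, then $1+\chi^2=\mathbb E(\int pp')^N$.

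The two matchings together form cycles, one of length $2l$ for each $l$-cycle of the uniform permutation $\pi^{-1}\pi'$. Expand $pp'$. A term in which some variable occurs exactly once has integral zero, so

$$\int pp'=\prod_{\text{cycles}}(1+\tau).$$

For a cycle of length $2l$, $\tau$ is the trace of a product of $2l$ independent $k\times k$ matrices with i.i.d. entries $\pm\eta\|\beta\|_2^2/k$. Each has Frobenius norm at most $\eta$. Given all but one of them, $\tau$ is a Rademacher sum with variance at most $\eta^{4l}/k^2$. Therefore

$$\mathbb E(1+\tau)^N\le\exp\Big(\frac{N^2\eta^{4l}}{2k^2}\Big)\le1+a^{4l}.$$

The cycle counts $C_l$ of a uniform permutation satisfy $\mathbb E\prod_l\binom{C_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. It follows that

$$1+\chi^2\le\mathbb E\prod_l(1+a^{4l})^{C_l}\le\exp\Big(\sum_l\frac{a^{4l}}l\Big)=\frac1{1-a^4}.$$

The total variation distance is thus below $1/3$, and (10) gives the second term. The larger of the two terms is at least half of their sum. □

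## 4. Bayes error rate

As in (Honorio & Jaakkola, 2013), let $\mathcal B(p,q)=\int\min(p,q)$. A classifier $h:[0,1]^V\to[-1,1]$ has error probabilities that sum to $1-\frac12\int h(p-q)$. Its *excess error* is this sum minus $\mathcal B(p,q)$.

### 4.1. Upper Bound

Take $T=2$, so that $\beta=\pm1$. Let $\mathcal I$ be the class of zero-field Ising models $p\propto\exp\sum_{i<j}J_{ij}\beta(x_i)\beta(x_j)$ with $\max_i\sum_j|J_{ij}|\le\lambda$.

**Theorem 9.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $p,q\in\mathcal I$ be unknown. From $N\ge C_\varepsilon V\log V\log(2/\delta)$ samples of each, one can compute $\widehat{\mathcal B}$ such that, with probability at least $1-\delta$,*

$$\widehat{\mathcal B}-\varepsilon\le\mathcal B(p,q)\le\widehat{\mathcal B}+\varepsilon .$$

*Proof.* Take $w\equiv1/2$, and identify a matrix $J$ with the potential $(0,J_{ij}\,\beta\otimes\beta)$. By symmetry under flipping all spins, $M_w$ preserves this subspace. On it, $M_w$ is the gradient of $A(J)=\log Z$.

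The iteration of Lemma 3 stays in the subspace and gives the inverse map $J(m)$. Its derivative is the inverse of the Hessian of $A$, so it is symmetric. By Cauchy's estimate, it has operator norm at most $36$ on $\|m\|<\rho/2$.

For $t\in[0,1]$, put

$$J_t=tJ(m)+(1-t)J(m'),\qquad F_t(m,m')=A(J_t).$$

By the symmetry of $DJ$, the gradient of $F_t$ in $m$ is $t\,DJ(m)[M_w(J_t)]$, which has norm at most $C$. The same holds in $m'$.

Regard $p\otimes q$ as a model on $2V$ variables, and $(m,m')$ as the two diagonal blocks of its moment matrix. The orthogonal projection of $\mathcal U$ onto such pairs of blocks does not increase $\|\cdot\|$. So $F_t$, composed with this projection, is regular. At the true moments,

$$\log\int p^tq^{1-t}=F_t-tF_1-(1-t)F_0 .$$

Proposition 6(a) estimates this quantity with mean squared error at most $CV/N$. Since $\int p^tq^{1-t}\le1$, exponentiating and taking medians estimates any fixed finite set of these integrals to any fixed accuracy.

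It remains to approximate $\min(y,1-y)$ uniformly on $[0,1]$ by linear combinations of $y^t(1-y)^{1-t}$ with $0<t<1$. Suppose a finite signed measure annihilates all these functions. After the substitution $z=\log(y/(1-y))$, uniqueness of the two-sided Laplace transform shows that it vanishes on $(0,1)$. It therefore annihilates $\min(y,1-y)$, and the Hahn–Banach theorem gives the approximation.

By homogeneity, there are finitely many $a_j,t_j$, depending only on $\varepsilon$, such that

$$\Big|\min(p,q)-\sum_ja_jp^{t_j}q^{1-t_j}\Big|\le\frac\varepsilon4(p+q).$$

Integrate, and estimate each integral to within $\varepsilon/(2\sum_j|a_j|)$. □

### 4.2. Lower Bound

The next theorem shows that Theorem 9 is optimal up to a logarithm. It also shows that learning requires polynomially more samples than any of our estimators.

**Theorem 10.** *Consider any of the classes $\mathcal I$, $\mathcal A(T,K)$ and $\mathcal C(s,K)$, and let $q$ be uniform.*

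*(a) If $N\le V$, every estimator of $\mathcal B(p,q)$ errs by at least $c$ with probability at least $1/3$, for some $p$ in the class. For $\mathcal C(s,K)$, this holds for $N\le V^{1+1/(2s)}$.*

*(b) If $N\le V^2$, every learned classifier has expected excess error at least $c$ for some $p$ in the class. Likewise, every density estimator has $\mathbb E\|\widehat p-p\|_1\ge c$ for some $p$.*

*Proof.* For (a), use the hidden matching from Theorem 8, which lies in $\mathcal I$ when $T=2$. By (10), $\mathcal B(p,q)\le\int\sqrt p\le e^{-c}$, whereas $\mathcal B(q,q)=1$.

For (b), draw independent uniform signs $\sigma_{ij}$, and let

$$p\propto e^Y,\qquad Y=\frac aV\sum_{i<j}\sigma_{ij}\beta(x_i)\beta(x_j).$$

This density is in the class for small $a$. In the rest of the proof, $C$ and $c$ do not depend on $a$.

We have $\|Y\|_2\ge ca$. Bonami's inequality, applied conditionally on the values $|\beta(x_i)|$, gives $\|Y\|_r\le(r-1)a$ for $r\ge2$. Hölder's inequality and the exponential series then give

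$$\|Y\|_1\ge\frac{\|Y\|_2^3}{\|Y\|_4^2}\ge ca,\qquad\|p-1-Y\|_1\le Ca^2,\qquad\mathrm{KL}(p\|q)\le\int pY\le Ca^2 .$$

So the mutual information $I$ between $\sigma$ and the data is at most $CNa^2$.

For a learned classifier $h$, put $h_{ij}=\int h(x)\beta(x_i)\beta(x_j)\,dx$. Bessel's inequality gives $\sum_{i<j} h_{ij}^2\le1$. For fixed $h$, the sum $\sum_{i<j}\sigma_{ij}h_{ij}$ is therefore $1$-sub-Gaussian. The Donsker–Varadhan inequality, used as in (Russo & Zou, 2016), gives $\mathbb E\sum_{i<j}\sigma_{ij}h_{ij}\le\sqrt{2I}$.

For $N\le V^2$, it follows that $\mathbb E\int h(p-1)\le Ca^2$. The expected excess error is

$$\tfrac12\,\mathbb E\Big[\|p-1\|_1-\int h(p-1)\Big]\ge ca-Ca^2,$$

which is a positive constant for small $a$. Finally, the classifier $\operatorname{sign}(\widehat p-1)$ has excess error at most $\|\widehat p-p\|_1$. This proves the last claim. □

## 5. Discussion

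**Implications.** The structure-learning guarantees of (Honorio & Jaakkola, 2013) compare a selected tree or Bayesian network with the best one in its family. An estimate of the joint entropy allows a comparison with the true distribution.

**Theorem 11.** *Let $q$ be a given density, such as a tree or Bayesian network fitted on separate data. Suppose that changing one coordinate changes $\log q$ by at most $B$. Under the conditions of Theorem 7, $\mathrm{KL}(p\|q)$ can be estimated to within $\varepsilon+CB\sqrt{V/n}$ with probability at least $1-2\delta$.*

*Proof.* We have $\mathrm{KL}(p\|q)=-\mathcal H(p)-\mathbb E\log q(X)$. By (1), $\operatorname{Var}\log q(X)\le VB^2$. Estimate the first term by Theorem 7 and the second by a median of means. □

**Algorithmic complexity.** The estimator is built from a polynomial of degree $\lceil\log N\rceil$ in $\mathcal O(V^2T^2)$ variables. Its coefficients can be found by inverting truncated power series. This takes $N^{\mathcal O(\log N)}$ arithmetic operations. We do not know a polynomial-time estimator with the same error.

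**Limitations.** The constant $\lambda$ is small, and we have not optimized it. The entropy rates are sharp up to constants, but only up to a polylogarithmic factor below the dimension at which consistency fails. The upper bound for the Bayes error rate covers only zero-field Ising models. In general, the interpolating density $p^tq^{1-t}$ has different marginals from $p$ and $q$, and the gradient bound used in Theorem 9 can fail.

**Concluding remarks.** The most natural next question is whether the rates persist throughout Dobrushin's regime, or under a bound on the operator norm of the couplings. A second is whether the threshold $V^{1+1/(2s)}$ of Theorem 10(a) is attainable for the Bayes error rate of continuous models. A third is how to adapt to unknown smoothness.
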